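# A Sharp Instability Threshold for Polynomial gEDMD and EDMD-Based Observer Synthesis on a Damped Cubic Oscillator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye and Tang design state observers by identifying a lifted linear model with generator extended dynamic mode decomposition (gEDMD), bounding its mismatch by a sector, and solving one of two linear matrix inequalities (LMIs). This paper determines how far larger monomial dictionaries can take that method on a planar cubic oscillator with $\|x(t)\|=e^{-t}\|x(0)\|$ and nonlinearity strength $\kappa$. For uniform sampling on a disc, in the large-data limit, we compute the exact limit of the spectral abscissa of the gEDMD matrix as the degree grows. It is negative for $\kappa^2<108/5$, positive for $\kappa^2>108/5$, and tends to $+1$ as $\kappa\to\infty$. Above the threshold, at every sufficiently large degree, a positive fraction of the eigenvalues is unstable and both LMIs are infeasible, even if the full state is measured. This happens although the sector constant decays exponentially on discs of radius below one. Below the threshold, we find the supremum of the decay rates that can be certified at large degree. Every smaller rate is certified on sufficiently small discs.

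## I. Introduction

The Koopman operator turns a nonlinear flow into a linear evolution of functions. EDMD [2] and its generator version gEDMD [3] approximate this evolution by a matrix, to which linear observer theory can be applied. Koopman-based observers originate in [4], and infinite-dimensional formulations are given in [5], [6]. Ye and Tang [1] keep a finite dictionary and treat its mismatch as a *sectorial* uncertainty. They expect their synthesis to apply once the dictionary is rich enough and the data are plentiful.

Known results do not decide whether this is so. EDMD converges strongly as the dictionary grows [7], which does not exclude spurious eigenvalues. For monomials, spectral convergence is known for sufficiently expanding analytic interval maps [8]. Spurious eigenvalues can be screened out [9], [10], and stability can be imposed as a constraint [11].

It is also known that projection under an unsuitable sampling measure can destabilize a fixed dictionary [12]. Čukarska et al. [13] show that gEDMD inherits quasi-dissipativity when the generator has it, and they use specially constructed dictionaries to produce eigenvalues with growing real part. The closest result in spirit is the sharp range of Gegenbauer tau methods free of spurious eigenvalues for a fourth-order boundary value problem [14]. To our knowledge, a sharp threshold for persistent instability of the standard monomial dictionary has not been obtained for an exponentially stable plant.

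We establish one on an explicit family.

- For uniform sampling on a disc and infinite data, we compute the large-degree limit of the spectral abscissa of gEDMD. It changes sign at $\kappa_*=\sqrt{108/5}$ (Theorem 1).
- For $\kappa>\kappa_*$ and any fixed polynomial output, the lifted model is undetectable at all large degrees, so the algorithm of [1] returns no observer (Theorem 2).
- For $\kappa<\kappa_*$, we bound the rate that the algorithm can certify at large degree, and show that the bound is sharp over small discs (Theorem 3).

Section II analyzes the spectrum, and §III treats the observer. Two explicit calculations are given in §IV, and §V concludes.

## II. Data-Driven Modeling by gEDMD and Its Spectral Analysis

For $\kappa,R>0$, consider on $\mathcal X=\{x\in\mathbb R^2:\|x\|\le R\}$ the system

$$\dot x_1=-x_1-\kappa R^{-2}\|x\|^2x_2,\qquad \dot x_2=-x_2+\kappa R^{-2}\|x\|^2x_1. \tag{1}$$

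Its flow satisfies $\|\mathcal S^t(x)\|=e^{-t}\|x\|$. Hence every eigenvalue of the Koopman generator $\mathcal L$ on $C^1$ functions vanishing at the origin has real part at most $-1$.

As in [1], let $\phi$ list the $N=d(d+3)/2$ monomials of degrees $1,\dots,d$. The large-data gEDMD matrix is

$$A_d=\Big(\int_{\mathcal X}(\mathcal L\phi)\phi^\top dx\Big)\Big(\int_{\mathcal X}\phi\phi^\top dx\Big)^{-1}.$$

Write $\mathfrak a(A)$ for the largest real part of an eigenvalue of $A$. For $0<a<1$ and $0<\theta<1/3$, define

$$K(a,\theta)=\frac{(1+\theta)^2}{2(1-a)\sqrt{a\theta}},\qquad F(a,\theta)=\frac{(1+\theta)(a+\theta)}{(1-a)(1-3\theta)},$$

$$\Lambda(\kappa)=\inf\{F(a,\theta):\ \theta\le a,\ K(a,\theta)\le\kappa\},\qquad \inf\emptyset=\infty .$$

**Lemma 1.** *$\Lambda(\kappa)$ is finite exactly when $\kappa>4$, and tends to $0$ as $\kappa\to\infty$. With $\kappa_*=\sqrt{108/5}$, we have $\Lambda(\kappa)>1$ for $\kappa<\kappa_*$ and $\Lambda(\kappa)<1$ for $\kappa>\kappa_*$.*

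*Proof.* The infimum of $K$ is $4$, approached only as $(a,\theta)\to(1/3,1/3)$. Also $F(\theta,\theta)\to0$ as $\theta\to0$. This gives the first sentence.

In $\theta$, the function $K$ strictly decreases and $F$ strictly increases. At $(5/21,1/7)$ we have $K=\kappa_*$ and $F=1$. Lowering $\theta$ slightly settles the case $\kappa>\kappa_*$.

Conversely, suppose $\Lambda(\kappa)\le1$. The infimum is attained, because joint sublevel sets of $K$ and $F$ are compact. Starting from a minimizer, raise $\theta$ until $F=1$. Then $a=(1-4\theta-\theta^2)/(2-2\theta)$, and

$$\kappa^2\ge K^2=\frac{2(1-\theta)^3}{\theta(1-4\theta-\theta^2)}=\frac{108}{5}+\frac{2(1-7\theta)^2(5+\theta)}{5\theta(1-4\theta-\theta^2)}\ge\kappa_*^2.\qquad\blacksquare$$

**Theorem 1 (Limit of the spectral abscissa).** *For system (1) with any $\kappa,R>0$,*

$$\lim_{d\to\infty}\mathfrak a(A_d)=\max\{-1,\ 1-\Lambda(\kappa)\}.$$

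*If $\kappa>\kappa_*$, there is $\eta>0$ such that, for all large $d$, at least $\eta N$ eigenvalues of $A_d$, counted with multiplicity, have positive real part.*

The proof occupies the rest of this section.

### A. Reduction to Angular Harmonics

The matrix $A_d^\top$ represents the $L^2(\mathcal X)$-orthogonal compression $\mathcal T$ of $\mathcal L$ to $\operatorname{span}\phi$. Passing from radius $1$ to radius $R$ replaces $A_d$ by $\Sigma A_d\Sigma^{-1}$, where $\Sigma=\operatorname{diag}(R^{\deg\phi_j})$. We therefore take $R=1$ in this section.

We use a standard consequence of the Nikolskii, Markov and Bernstein–Walsh inequalities. There is a constant $B_0$ such that every polynomial $g$ of degree at most $n$, with $n\ge2$ and $g(0)=0$, satisfies

$$|g(x)|\le n^{B_0}\|g\|_{L^2}\|x\|\ \text{ on }\mathcal X,\qquad |\text{each coefficient of }g|\le B_0^n\|g\|_{L^2}. \tag{2}$$

Put $\zeta=x_1+ix_2$ and $\rho=|\zeta|^2$. Then

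$$\mathcal L(\zeta^\ell u(\rho))=\zeta^\ell\mathcal L_\ell u,\qquad \mathcal L_\ell u=-\ell u-2\rho u'+i\kappa\ell\rho u .$$

Different angular harmonics are orthogonal, so $\mathcal T$ splits into blocks $T_\ell$, $|\ell|\le d$. The block $T_0$ has eigenfunctions $\rho^j$ with eigenvalues $-2j$, $j\ge1$. The block $T_{-\ell}$ is the complex conjugate of $T_\ell$. For $\ell\ge1$, $T_\ell$ is the compression of $\mathcal L_\ell$ to polynomials of degree less than

$$k=\lfloor(d-\ell)/2\rfloor+1$$

in $L^2([0,1],\rho^\ell d\rho)$. Norms and inner products of functions of $\rho$ refer to this space.

For a polynomial $u$ and a real polynomial $m$, integration by parts gives

$$\operatorname{Re}\langle(s-\mathcal L_\ell)u,mu\rangle=m(1)|u(1)|^2-\int_0^1\big(\rho m'+(1-\operatorname{Re}s)m\big)|u|^2\rho^\ell d\rho. \tag{3}$$

Taking $m=s=1$ shows that $T_\ell+T_\ell^*\preceq2I$ for every block.

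Let $D_j=\ell+2j+1$ and $D=D_k\in\{d+2,d+3\}$. The orthonormal polynomials are the Jacobi polynomials $p_j=\sqrt{D_j}\,P_j^{(0,\ell)}(2\rho-1)$. By [15, Ch. IV], $p_j(1)=\sqrt{D_j}$ and $\rho p_j=q_{j+1}p_{j+1}+b_jp_j+q_jp_{j-1}$, where $q_0=0$ and

$$b_j=\frac12+\frac{\ell^2}{2(D_j^2-1)},\qquad q_j=\frac{j(j+\ell)}{(D_j-1)\sqrt{D_jD_{j-1}}}\le\frac{j}{2j+\ell}. \tag{4}$$

Another integration by parts gives

$$(\ell+2\rho\partial_\rho)p_n=(D_n-1)p_n+2\sum_{j<n}\sqrt{D_jD_n}\,p_j.$$

In this basis, with $u_{-1}=u_k=0$ and $\Delta_j=s+D_j-1-i\kappa\ell b_j$, the equation $(s-T_\ell)u=g$ reads

$$\Delta_ju_j+2\sum_{n>j}\sqrt{D_jD_n}\,u_n-i\kappa\ell(q_ju_{j-1}+q_{j+1}u_{j+1})=g_j,\qquad 0\le j<k. \tag{5}$$

As in Lanczos's tau method, the eigenvalue equation is equivalent to

$$(s-\mathcal L_\ell)u=\tau p_k,\qquad \tau=-i\kappa\ell q_ku_{k-1}. \tag{6}$$

Given $Q\ge16$, call row $j$ *dominant* if

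$$|\Delta_j|\ge1+D_j/4+\kappa\ell Q(q_j+q_{j+1}).$$

Since $D_n\le2^{n-j}D_j$ for $n\ge j$, summing a geometric series in (5) shows that a dominant row has the property

$$|u_n|\le Q^{j-n}|u_j|\ \text{ for all }n\ge j-1\quad\Longrightarrow\quad|u_j|\le|g_j|. \tag{7}$$

**Lemma 2 (Low harmonics).** *Fix $\sigma>-1$ and $Q\ge16$. Put $\beta_0=\frac18\min\{1,(\kappa Q)^{-1}\}$ and $J=\lfloor d/8\rfloor$. For all large $d$, all $1\le\ell\le\beta_0d$ and all $\operatorname{Re}s\ge\sigma$:*

*(a) if $(s-T_\ell)u$ has degree at most $J$, then $|u_j|\le Q^{J-j}\|u\|$ for $j\ge J$;*

*(b) $s$ is not an eigenvalue of $T_\ell$.*

*Proof.* For $j>J$ we have $D_j>d/4$, $|\Delta_j|\ge D_j-2$ and $\kappa\ell Q(q_j+q_{j+1})\le d/8$. These rows are therefore dominant for $d\ge48$. If the maximum of $Q^j|u_j|$ over $j\ge J$ is attained at some $j>J$, it is zero by (7). This proves (a).

For a unit eigenvector, (a) makes $\tau$ exponentially small in $d$, because $k\ge7d/16$. On the other hand, integrating (6) along the flow gives

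$$(\zeta^\ell u)(x)=\tau\int_0^\infty e^{-st}(\zeta^\ell p_k)(\mathcal S^t(x))\,dt .$$

By (2), $1=\|u\|\le\sqrt\pi\,|\tau|D^{B_0}/(1+\sigma)$, which is impossible for large $d$. $\blacksquare$

**Lemma 3 (Resolvent bound).** *Let $T$ be a $k\times k$ matrix with $T+T^*\preceq2I$ and $\mathfrak a(T)\le\sigma-\delta$, where $-1\le\sigma\le0$ and $0<\delta\le1$. Then $\|(s-T)^{-1}\|\le(14/\delta)^k$ for $\operatorname{Re}s\ge\sigma$.*

*Proof.* Take $T$ in Schur form and put $\lambda_j=1-\operatorname{Re}T_{jj}>1$. Positivity of $2I-T-T^*$ gives $|T_{ij}|\le2\sqrt{\lambda_i\lambda_j}$ for $i<j$. Also $|s-T_{jj}|\ge\delta\lambda_j/3$.

Multiply $s-T$ on both sides by $\operatorname{diag}(\lambda_j^{-1/2})$. The result is triangular, with diagonal entries of modulus at least $\delta/3$ and other entries of modulus at most $2$. Back substitution bounds the norm of its inverse by $k(3/\delta)(1+6/\delta)^{k-1}\le(14/\delta)^k$. Undoing the scaling does not increase this norm. $\blacksquare$

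### B. Upper Bound on the Spectral Abscissa

Eigenvalues with $\ell\approx\beta D$ and $\operatorname{Im}s\approx\omega D$ are governed by a cubic. For $0<\beta<1$, $a=\beta^2$ and $\omega\in\mathbb R$, put

$$\varrho(\xi)=\frac{\xi^2+a}{\xi^2+1},\qquad H(\xi)=(1+\xi^2)\big(\xi+\omega-\kappa\beta\varrho(\xi)\big).$$

Let $\xi_1,\xi_2,\xi_3$ be the roots of $H$, and set

$$\rho_j=\varrho(\xi_j)=(\xi_j+\omega)/(\kappa\beta).$$

A real root gives $\rho_j\in[a,1)$.

**Lemma 4.** *If the roots are real and $\xi_1\le\xi_2<\xi_3$, then*

$$E:=\frac{\sqrt{\rho_1\rho_2}}{\rho_3-(\rho_1+\rho_2)/2}\ge\Lambda(\kappa).$$

*Proof.* With $S=\xi_1+\xi_2$, Vieta's formulas give

$$\xi_1\xi_2=1-S\xi_3,\qquad \kappa\beta(1-a)=S(1+\xi_3^2). \tag{8}$$

Thus $S>0$, so $|\xi_1|\le\xi_2<\xi_3$ and $3\xi_3^2>1$. Define $\theta\in(0,1/3)$ by $\xi_3=(1-\theta)/(2\sqrt\theta)$. The inequality $S^2/4\ge1-S\xi_3$ yields $S\ge2\sqrt\theta$. By (8), $\xi_1\xi_2\le\theta$ and $K(a,\theta)\le\kappa$. Moreover,

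$$E=\frac{\sqrt{1+\xi_3^2}\sqrt{(a-\xi_1\xi_2)^2+aS^2}}{(1-a)(\xi_3-S/2)}\ge\frac{(1+\theta)\sqrt{(a-\xi_1\xi_2)^2+4a\theta}}{(1-a)(1-3\theta)}. \tag{9}$$

If $a\ge\theta$, the right side is at least $F(a,\theta)\ge\Lambda(\kappa)$.

If $a<\theta$, it is at least

$$\tilde F=\frac{2\sqrt{a\theta}\,(1+\theta)}{(1-a)(1-3\theta)}.$$

Keep $a\theta$ fixed and lower $\theta$ until $a=\theta$. Along this curve, the derivatives of $\log K$ and $\log\tilde F$ with respect to $\log\theta$ are

$$\frac{2\theta}{1+\theta}-\frac a{1-a}\qquad\text{and}\qquad\frac\theta{1+\theta}+\frac{3\theta}{1-3\theta}-\frac a{1-a}.$$

Both are nonnegative for $a\le\theta<1/3$. At the endpoint, therefore, $K\le\kappa$ and $F=\tilde F\le E$. $\blacksquare$

The next proof passes to a limit measure of eigenvectors and uses its positivity, in the manner of defect measures [16].

**Proposition 1.** $\limsup_d\mathfrak a(A_d)\le\max\{-1,1-\Lambda(\kappa)\}$.

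*Proof.* Consider a sequence $d\to\infty$ and eigenvalues $s$ of blocks $T_\ell$, $\ell\ge1$, with unit eigenvectors $u$ and $\operatorname{Re}s\to1-\lambda>-1$. Here $\lambda\ge0$ by (3). We must show that $\lambda\ge\Lambda(\kappa)$. We pass to subsequences freely.

*Step 1: compactness.* Let $\ell/D\to\beta$. Lemma 2(b) gives $\beta>0$. If $|\operatorname{Im}s|/D\to\infty$, every row is eventually dominant with $Q=16$. The same holds if $\beta=1$, since then $\ell(q_j+q_{j+1})\le2k=o(\ell)$. In either case, (7) at a maximizer of $Q^j|u_j|$ forces $u=0$. Hence $0<\beta<1$, and we may assume $\operatorname{Im}s/D\to\omega$.

Let $\mu$ be a weak limit of the probability measures $|u|^2\rho^\ell d\rho$. Fix $n$. By (4), the first $k+n$ rows of the matrix of multiplication by $1-\rho$ have absolute sums at most $1-a+o(1)$. So $\int(1-\rho)^nd\mu\le(1-a)^n$ for all $n$, and $\mu$ is supported in $[a,1]$.

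*Step 2: the top coefficients.* We have $u_{k-1}\ne0$, since otherwise (5) gives $u=0$. Put $q=(1-a)/4$ and $b=(1+a)/2$. By induction in (5), the ratios $u_{k-1-n}/u_{k-1}$ converge to numbers $v_n$ with $v_{-1}=0$, $v_0=1$ and

$$(1+i\omega)v_n+2\sum_{j<n}v_j=i\kappa\beta(qv_{n+1}+bv_n+qv_{n-1}).$$

Let $V(X)=\sum_{n\ge0}v_nX^n$ and substitute $i\xi=(1+X)/(1-X)$. Then $b+q(X+X^{-1})=\varrho(\xi)$, and the recurrence gives

$$(\xi+\omega-\kappa\beta\varrho)V=-\frac{\kappa\beta q}{X},\qquad\text{that is,}\qquad V\,dX=\frac{2i\kappa\beta q}{H(\xi)}\,d\xi .$$

For a fixed real polynomial $m$, the product $\langle mu,p_k\rangle$ involves only finitely many top coefficients of $u$. Therefore

$$\frac{\langle mu,p_k\rangle}{u_{k-1}}\longrightarrow\operatorname*{Res}_{X=0}m(\varrho)V=2i\kappa\beta q\operatorname*{Res}_{\xi=-i}\frac{m(\varrho(\xi))}{H(\xi)}. \tag{10}$$

The residues of $m(\varrho)/H$ at $\pm i$ are conjugate, and there is none at infinity. So $-2\operatorname{Re}\operatorname{Res}_{-i}$ equals the sum of the residues at the roots of $H$. In that sum we may replace $\varrho(\xi)$ by $(\xi+\omega)/(\kappa\beta)$, since the two agree modulo $H$. The sum is then $(\kappa\beta)^{-2}m[\rho_1,\rho_2,\rho_3]$, where brackets denote the divided difference.

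By (6) and (10), the left side of (3) equals $c^{(d)}\big(m[\rho_1,\rho_2,\rho_3]+o(1)\big)$, with $c^{(d)}\ge0$ independent of $m$. For $m=1$ that side is exactly zero, so $|u(1)|^2\to\lambda$. The choice $m=\rho^2$ then shows that $c^{(d)}$ has a finite limit $c$. We obtain

$$c\,m[\rho_1,\rho_2,\rho_3]=\lambda m(1)-\int(\rho m'+\lambda m)\,d\mu. \tag{11}$$

*Step 3: positivity.* The right side of (11) is a continuous functional on $C^1[a,1]$. For $m=\rho^{-\lambda}\chi$, with $\chi$ nonincreasing and $\chi(1)=0$, it equals

$$-\int\rho^{1-\lambda}\chi'\,d\mu\ge0. \tag{12}$$

This is strictly positive for $\chi=1-\rho$. Polynomials are dense in $C^1[a,1]$, so $c>0$.

Consequently $m\mapsto m[\rho_1,\rho_2,\rho_3]$ is continuous in the norm of $C^1[a,1]$. This excludes a triple root. It also excludes a nonreal pair: by Runge's theorem, real polynomials can tend to zero near $[a,1]$ while approaching any prescribed conjugate values at the pair. Thus the roots are real, say $\rho_1\le\rho_2\le\rho_3$, and (11) holds for all $m\in C^1[a,1]$.

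If $\rho_2=\rho_3$, choose $0\le\chi\le1$ with $\chi'(\rho_2)$ very negative. The left side of (11) is then negative, contradicting (12). Hence $\rho_2<\rho_3$.

Now take $\chi=1$ near $[a,\rho_2]$ and $\chi=0$ on $[\rho_3,1]$. Then $m[\rho_1,\rho_2,\rho_3]$ is the divided difference of $-1/(\rho^\lambda(\rho_3-\rho))$ at $\rho_1,\rho_2$. It is nonnegative, so the same is true for $\lambda\log\rho+\log(\rho_3-\rho)$. Equivalently,

$$\lambda\operatorname{avg}\frac1\rho\ \ge\ \operatorname{avg}\frac1{\rho_3-\rho},$$

with averages over $[\rho_1,\rho_2]$, read as point values if $\rho_1=\rho_2$. The left average is at most $(\rho_1\rho_2)^{-1/2}$ by Cauchy–Schwarz. Jensen's inequality on the right gives $\lambda\ge E$, and Lemma 4 finishes the proof. $\blacksquare$

### C. Lower Bound and the Number of Spurious Eigenvalues

**Proposition 2.** *Let $\kappa>4$ and $\sigma<1-\Lambda(\kappa)$. There is $\eta>0$ such that, for all large $d$, the blocks with $\ell>\eta d$ together have at least $\eta N$ eigenvalues with real part greater than $\sigma$.*

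*Proof. Step 1: parameters.* Choose $\theta\le a$ with $K\le\kappa$ and $F<1-\sigma$, and lower $\theta$ until $K=\kappa$. Put $\beta=\sqrt a$ and

$$\omega=\frac{(1+\theta)(a+\theta)}{2\sqrt\theta\,(1-a)}-\sqrt\theta>0 .$$

Then $H$ has the double root $\sqrt\theta$ and the larger root $(1-\theta)/(2\sqrt\theta)$. Equality holds in (9), so $\rho_1/(\rho_3-\rho_1)=F$. A small increase of $\omega$ splits the double root into two real roots. Hence there is a compact rectangle $\mathcal W\subset(0,1)\times(0,\infty)$ of pairs $(\beta,\omega)$, with nonempty interior, on which

$$0<\xi_1<\xi_2<\xi_3,\qquad \lambda(\beta,\omega):=\frac{\log\big((\rho_3-\rho_1)/(\rho_3-\rho_2)\big)}{\log(\rho_2/\rho_1)}<1-\sigma. \tag{13}$$

Let $B_1=1+\max_{\mathcal W}2\pi/\log(\rho_2/\rho_1)$.

*Claim.* For large $d$ and $(\ell/D,\omega)\in\mathcal W$, the block $T_\ell$ has an eigenvalue $iD\omega+\nu$ with $\operatorname{Re}\nu>\sigma$ and $|\operatorname{Im}\nu|\le B_1$.

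The proposition follows from the claim. Indeed, spacing $\omega$ by $3B_1/D$ gives order $d$ eigenvalues in each of order $d$ blocks.

By compactness, it suffices to prove the claim along a subsequence of any sequence for which $(\beta,\omega)=(\ell/D,\omega)$ converges in $\mathcal W$. Below, phases and amplitudes are formed with the current parameters. The outer parts of the contour are chosen for the limiting ones.

*Step 2: an eigenvalue criterion.* For $\operatorname{Re}s>-\ell$, consider the functional

$$p\mapsto\int_0^{-i\infty}\rho^{(s+\ell)/2-1}e^{-i\kappa\ell\rho/2}p(\rho)\,d\rho$$

on polynomials of degree at most $k$. It is nonzero at $p=1$, where it is a Gamma integral. It vanishes at $p=(s-\mathcal L_\ell)u$ for $\deg u<k$, because the integrand is then an exact derivative. These $p$ form a hyperplane, since $s-\mathcal L_\ell$ raises the degree by one. By (6), $s$ is an eigenvalue exactly when

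$$\mathcal I(s):=\int_0^{-i\infty}\rho^{s/2-1}e^{-i\kappa\ell\rho/2}Z(\rho)\,d\rho=0,\qquad Z=\rho^{\ell/2}p_k. \tag{14}$$

*Step 3: asymptotics of $Z$.* Jacobi's differential equation reads

$$4\big(\rho(1-\rho)Z'\big)'+(D^2-1-\ell^2/\rho)Z=0. \tag{15}$$

Let $\xi(\rho)=\sqrt{(\rho-a)/(1-\rho)}$, positive on $(a,1)$, and let $\Theta(\rho)=\int_a^\rho\xi(r)\,dr/(2r)$. Continue both analytically to a neighborhood of $(a,1)$ and to $\mathbb H=\{\operatorname{Im}\rho<0\}$. Fix $I=[\rho',\rho'']$ with $a<\rho'<\rho_1$ and $\rho_2<\rho''<\rho_3$.

As a function of $\Theta$, $W=((1-\rho)(\rho-a))^{1/4}Z$ satisfies $W''+(D^2+\psi)W=0$. Here $\psi$ is analytic and uniformly bounded on a thin rhombus around $\Theta(I)$. On such a domain, the Liouville–Green theorem [17, Ch. 6] provides an analytic solution $e^{iD\Theta}(1+O(1/D))$, and reflection provides a second one. Since $Z$ is real on $I$, there is $\Gamma=\Gamma_d\neq0$ such that, on a fixed complex neighborhood of $I$,

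$$Z=\frac{\Gamma e^{iD\Theta}(1+O(1/D))+\bar\Gamma e^{-iD\Theta}(1+O(1/D))}{((1-\rho)(\rho-a))^{1/4}}. \tag{16}$$

The zeros of $p_k$ lie in $[0,1]$. Hence the functions $Y=2\rho Z'/(DZ)$ are locally uniformly bounded off $[0,1]$, including at infinity, where $Y=1-1/D$. By (15), every limit satisfies $Y^2=(\rho-a)/(\rho-1)$. So $Y\to i\xi$ on $\mathbb H$. Integrating and matching with (16) at a point below $I$ gives

$$D^{-1}\log|Z/\Gamma|=-\operatorname{Im}\Theta+o(1)$$

locally uniformly in $\mathbb H$.

Let $s=iD\omega+\nu$ with $\nu$ in a compact set. On compact subsets of $\mathbb H$, the integrand in (14) then has modulus $|\Gamma|e^{D(U+o(1))}$, where

$$U=-\operatorname{Im}\Psi,\qquad\Psi=\tfrac12(\omega\log\rho-\kappa\beta\rho)+\Theta,\qquad\Psi'=\frac{H(\xi)}{2\rho(1+\xi^2)}.$$

*Step 4: the contour.* The function $U$ is harmonic in $\mathbb H$ and continuous on $\overline{\mathbb H}\setminus\{0\}$. Its downward derivative is $\operatorname{Re}\Psi'$. Since $i\xi>0$ on $\mathbb R\setminus[a,1]$ and $\omega>0$, the following hold.

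- $U\to-\infty$ at $0$, $U<0$ on $(0,a)$, $U=0$ on $[a,1]$, and $U>0$ on $(1,\infty)$.
- $\Psi'<0$ on $[a,\rho_1)\cup(\rho_2,\rho_3)$, and $\Psi'>0$ on $(\rho_1,\rho_2)$.
- $\operatorname{Re}\Psi'<0$ on the negative axis and for all large $|\rho|$.

For small $\varepsilon>0$, the polygonal path $0\to-i\varepsilon\to\rho'-i\varepsilon$ therefore lies in $\{U<0\}$.

Let $\Omega$ be the component of $\{U<0\}\cap\mathbb H$ containing the points just below $\rho''$. Suppose it is bounded. The minimum of $U$ on $\overline\Omega$, possibly $-\infty$, is then attained at a real point, and a half-disc about that point lies in $\Omega$. The listed signs force this point into $[0,a)$. So a simple arc in $\Omega$ joins $\rho''$ to a point of $(0,a)$. Together with a real segment, the arc bounds a domain on whose boundary $U\le0$. This domain contains points just below $(\rho_1,\rho_2)$, where $U>0$, contradicting the maximum principle.

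Thus $\Omega$ is unbounded. We join $\rho''-i\varepsilon$ within $\Omega$ to a point of large modulus, and continue vertically downward.

These two outer paths contribute $O(|\Gamma|e^{-c'D})$ to (14), for some $c'>0$. On their compact parts this follows from Step 3. On the initial segment $\rho=-iy$, the modulus of the integrand increases with $y$ when $\varepsilon<1/\kappa$ and $d$ is large, because $|p_k(-iy)|$ increases. On the final ray, its logarithmic derivative is $-\kappa\ell/2+O(D/|\rho|)\le-\kappa\ell/4$.

*Step 5: the saddle points.* Between $\rho'-i\varepsilon$ and $\rho''-i\varepsilon$, insert (16). The term with $\bar\Gamma$ has phase $\Psi-2\Theta$, whose derivative on $I$ is $H(-\xi)/(2\rho(1+\xi^2))<0$. That term is exponentially small, relative to $|\Gamma|$, on the horizontal segment.

For the term with $\Gamma$, use the path $r+i\varepsilon'\Psi'(r)$, $r\in I$, with $\varepsilon'>0$ small, joined vertically to the endpoints. On it $U<0$ except at the simple saddles $\rho_1$ and $\rho_2$. At these points,

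$$\sqrt{(1-\rho_j)(\rho_j-a)}\;\Psi''(\rho_j)=\frac{H'(\xi_j)}{4\rho_j}.$$

Laplace's method gives, locally uniformly in $\nu$,

$$\sqrt{\frac{D}{8\pi}}\,\frac{\mathcal I(iD\omega+\nu)}{\Gamma}=\sum_{j=1}^2e^{i\vartheta_j}\frac{\rho_j^{(\nu-1)/2}}{|H'(\xi_j)|^{1/2}}+o(1),$$

where the real numbers $\vartheta_j$ depend on $d$ but not on $\nu$.

Pass to a subsequence on which both $e^{i\vartheta_j}$ converge. We have $|H'(\xi_1)/H'(\xi_2)|=(\rho_3-\rho_1)/(\rho_3-\rho_2)$. So the zeros of the limiting sum lie on the line $\operatorname{Re}\nu=1-\lambda(\beta,\omega)>\sigma$, with spacing $4\pi/\log(\rho_2/\rho_1)$. Hurwitz's theorem and (14) prove the claim. $\blacksquare$

*Proof of Theorem 1.* By Lemma 1 and Propositions 1 and 2, it remains to show that $\liminf_d\mathfrak a(A_d)\ge-1$. Take $\ell=1$, and let $u$ be the Taylor polynomial of $e^{i\kappa\rho/2}$ of degree $k-1$. Then $\|u\|^2\to1/2$ and

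$$\|(T_1+1)u\|\le\frac{2(\kappa/2)^k}{(k-1)!}.$$

If $\mathfrak a(T_1)\le-1-\delta$ for infinitely many $d$, with $0<\delta\le1$, this contradicts Lemma 3 at $s=-1$. $\blacksquare$

**Remark 1.** On a smooth forward-invariant region, integration by parts bounds the large-data gEDMD abscissa of $\dot x=f(x)$ by $\frac12\sup(-\operatorname{div}f)$; compare [13, Lemma 4]. For (1) this bound equals $1$. Theorem 1 shows that monomials approach it as $\kappa\to\infty$. The identified model then has modes that grow almost as fast as the plant decays.

## III. Limits of Koopman-Based Robust Observer Design

### A. Form of the Observer

Let the output be $y=C\phi(x)$. The observer of [1] is $\dot{\hat z}=A\hat z+L(y-C\hat z)$, with $L=P_e^{-1}G$. Write $\operatorname{He}(M)=M+M^\top$. If $A$ is stable, one seeks $P_z,P_e\succ0$, $G$ and $\lambda\ge0$ with

$$\begin{bmatrix}\operatorname{He}(P_zA)+2\alpha P_z+\lambda c_r^2I&0&P_z\\0&\operatorname{He}(P_eA-GC)+2\alpha P_e&P_e\\P_z&P_e&-\lambda I\end{bmatrix}\preceq0. \tag{17}$$

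This certifies the decay rate $\alpha>0$. Otherwise, one minimizes $\gamma$ over $P_e\succeq0$ and $G$ subject to

$$\begin{bmatrix}\operatorname{He}(P_eA-GC)+I&P_e\\P_e&-\gamma I\end{bmatrix}\preceq0. \tag{18}$$

In [1] the LMIs are printed with $\operatorname{He}/2$, whereas the Lyapunov calculation there produces $\operatorname{He}$. The printed version only rescales $\alpha$, $c_r$ and $\gamma$ by constant factors.

The best sector constant for $A_d$ is

$$c_r(d)=\sup_{x\in\mathcal X\setminus\{0\}}\frac{\|\mathcal L\phi(x)-A_d\phi(x)\|}{\|\phi(x)\|}.$$

**Lemma 5.** *There is $B_2=B_2(\kappa)$ such that $c_r(d)\le d^{B_2}R^{d-2}$ for $R\le1$ and $d\ge2$.*

*Proof.* The generator raises degrees by at most two, so only monomials of degrees $d-1$ and $d$ have a residual. For $R=1$, each residual vanishes at the origin, has degree at most $d+2$, and has $L^2$ norm $O(d)$. By (2), the residual vector is bounded by $d^{B_2}\|x\|$. Rescaling gives the bound $R^{d-1}d^{B_2}\|x/R\|$, and $\|x\|\le\|\phi(x)\|$. $\blacksquare$

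For $R<1$, the mismatch as measured in [1] thus vanishes exponentially, for every $\kappa$.

### B. Observer Synthesis: Above the Threshold

The next proof combines Proposition 2 with the known principle that symmetry can hide Koopman modes from an output [18].

**Theorem 2.** *Consider (1) with $\kappa>\kappa_*$ and $R>0$. There is $\eta>0$ such that the following holds for all large $d$ and every output $C\phi$ of degree at most $\eta d$, with any number of components.*

*(a) The pair $(A_d,C)$ is not detectable. For $A=A_d$, both (17) and (18) are infeasible for all $\alpha>0$, $c_r\ge0$ and $\gamma\ge0$.*

*(b) If (18) holds for some matrix $A$, then $\gamma\|A-A_d\|^2\ge1$.*

*Proof.* Proposition 2 with $\sigma=0$ gives a block with $\ell>\eta d$ and an eigenvalue $s$ with $\operatorname{Re}s>0$. Extend a left eigenvector of this block by zero on the other blocks. The resulting functional annihilates every polynomial of degree less than $\ell$ in the dictionary span. Since $A_d^\top$ represents $\mathcal T$, its values on the monomials form, after normalization, a unit vector $v$ with

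$$A_dv=sv,\qquad Cv=0.$$

So the pair is not detectable. Testing the first diagonal block of (17) on $v$ gives a positive number, so (17) is infeasible.

Testing (18) on the vector $(v,-(A-A_d)v)$ gives

$$2\operatorname{Re}s\;v^*P_ev+1-\gamma\|(A-A_d)v\|^2\le0 .$$

This proves (b), and the case $A=A_d$ completes (a). $\blacksquare$

**Remark 2.** Theorem 2 includes the output $y=x$. It also shows that more data do not help. For fixed large $d$, the estimate from $M$ independent uniform samples differs from $A_d$ by $O(M^{-1/2})$ in probability. Hence (17) is infeasible with probability tending to one, and every feasible $\gamma$ in (18) is at least of order $M$ in probability.

### C. Observer Synthesis: Below the Threshold

**Theorem 3.** *Consider (1) with $\kappa<\kappa_*$. Put $\alpha_*=\min\{1,\Lambda(\kappa)-1\}>0$ and $A=A_d$.*

*(a) If $\alpha>\alpha_*$, then (17) is infeasible for all large $d$, whatever $R$, $C$ and $c_r$ are.*

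*(b) If $0<\alpha<\alpha_*$, there is $R_0=R_0(\kappa,\alpha)>0$ such that, for each $R\le R_0$, (17) with $c_r=c_r(d)$ is feasible for all large $d$ and every $C$.*

*Proof.* The first diagonal block of (17) implies $\mathfrak a(A_d)\le-\alpha$. So (a) follows from Theorem 1.

For (b), we first show that

$$c_r(d)\sup_{\operatorname{Re}s\ge-\alpha}\|(s-A_d)^{-1}\|\longrightarrow0. \tag{19}$$

Work on the unit disc, and let $\operatorname{Re}s\ge-\alpha$. Let $g$ be a monomial of degree $n$, and put $w=(s-\mathcal T)^{-1}g$. By Theorem 1 and Lemma 3, applied to each block, there is $B_3=B_3(\kappa,\alpha)\ge1$ such that $B_0^d\|w\|_{L^2}\le B_3^d$ for large $d$.

Let $w_*$ be the coefficient in $w$ of a monomial of degree $n'$. By (2), $|w_*|\le B_3^d$. At radius $R\le1$, the corresponding entry of $(s-A_d^\top)^{-1}$ is $R^{n-n'}w_*$. By Lemma 5, its product with $c_r(d)$ has modulus at most

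$$d^{B_2}R^{-2}\,R^{d+n-n'}|w_*|. \tag{20}$$

Set $Q=(2B_3)^8$, take $\beta_0$ from Lemma 2, and define $R_0$ by $R_0^{\beta_0}=1/(2B_3)$. Let $R\le R_0$.

If $n>\beta_0d$ or $n'<3d/4$, then $d+n-n'\ge\beta_0d$. Hence $R^{d+n-n'}|w_*|\le2^{-d}$.

Otherwise, $g$ involves only harmonics $|\ell|\le\beta_0d$, with radial parts of degree at most $J$. The block $\ell=0$ preserves degrees and does not contribute to $w_*$. In the other blocks, only terms with $|\ell|+2j\ge3d/4$ contribute, and these have $j-J\ge d/8$. By Lemma 2(a) and orthogonality, their sum has norm at most $2Q^{-d/8}\|w\|_{L^2}$. Then (2) gives $|w_*|\le2^{1-d}$.

So (20) is exponentially small for all $N^2$ entries, which proves (19).

The strict bounded real lemma [19] states that if $A+\alpha I$ is stable and $c_r\sup_{\operatorname{Re}s\ge-\alpha}\|(s-A)^{-1}\|<1$, then some $P_z\succ0$ satisfies

$$\begin{bmatrix}\operatorname{He}(P_zA)+2\alpha P_z+c_r^2I&P_z\\P_z&-I\end{bmatrix}\prec0 .$$

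Take $\lambda=1$, $G=0$ and $P_e=\varepsilon P_z$ in (17). The middle block is negative definite. Its Schur complement differs from the matrix above by $O(\varepsilon)$, so (17) holds for small $\varepsilon>0$. $\blacksquare$

At fixed $\kappa$, changing $R$ only changes the unit in which the state is expressed. Thus $\alpha_*$ is the supremum, over all such units, of the rates certifiable at large degree.

## IV. Examples

### A. A Cubic Dictionary

Stability can already be lost at low degree. For $d=3$ and $\ell=1$, (5) gives

$$\det(s-T_1)=(s+1)(s+3)-\tfrac65i\kappa(s+1)-\tfrac3{10}\kappa^2 .$$

At $\kappa=10$ this vanishes at $s=3i$. The nine-dimensional model then has an undamped mode, and (17) is infeasible for every $\alpha>0$.

### B. A Reweighted Regression

The instability depends on the regression weight. Following the use of singular weights for Koopman semigroups in [20], weight the least-squares problem by $\|x\|^{-2-2\alpha}$, with $0<\alpha<1$. The integrals converge because the dictionary vanishes at the origin.

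Identity (3) remains valid for $m=\rho^{-1-\alpha}$, and its integral term vanishes at $s=-\alpha$. The reweighted matrix therefore has abscissa at most $-\alpha$, for every $d$ and $\kappa$. This weight, however, uses prior knowledge of how the plant decays.

## V. Conclusions

For the oscillator (1), an exponentially small sector bound and unlimited exact data do not ensure that EDMD-based observer synthesis succeeds. With monomials and uniform sampling on a disc, the large-degree behavior changes at $\kappa^2=108/5$. Above this value, both LMIs of [1] eventually fail for every fixed polynomial output. Below it, the supremal rate certifiable on small discs is $\min\{1,\Lambda(\kappa)-1\}$. A general guarantee for the method therefore needs a hypothesis beyond dictionary size, sample size and the sector constant.

The analysis uses rotational symmetry. In the large-data limit the unstable harmonics are decoupled from the state coordinates, so a designer who knew the symmetry could remove them. We have not treated nonsymmetric systems or square domains, given an explicit degree at which instability begins, or decided stability at $\kappa=\kappa_*$.
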